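# A short proof of the efficiency of privacy-preserving estimators for non-randomly distributed data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed estimation; Bootstrap sample; Kullback–Leibler divergence; Contiguity; One-step estimator

**Abstract.** This paper gives a short proof of the linear expansion and asymptotic normality of the two distributed estimators of Liu, Yang, Xu and Wu (2026). A random half of their synthetic pilot sample has bounded Kullback–Leibler divergence from a real sample, and so inherits its behavior. One Taylor formula then handles both estimators, with second moments in place of eighth. The original argument tacitly requires regular local models and a pilot size at most of the order of the sample size. We state these conditions and show by counterexamples that the theorem is false if either is omitted.

## 1. Introduction

Hospitals, banks and public agencies often need to fit a common model to records that they cannot pool. When the records are spread over machines at random, one can average local estimates (Zhang et al., 2012), add a Newton step (Huang and Huo, 2019), or minimize a surrogate likelihood (Jordan et al., 2019). For non-random allocations, Wang et al. (2021) start the Newton step from a pilot sample of raw records.

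Liu et al. (2026) simulate the pilot from fitted local models instead, as in the Kullback–Leibler (KL) averaging of Liu and Ihler (2014). Their main result (their Theorems 1 and 3) is that two updates of the pilot estimate, called PCEE and PCESE, are as efficient as the global estimator. Their proof for the PCESE follows Jordan et al. (2019). It uses five good events, eighth-moment inequalities for vectors and matrices, and a comparison with the global estimator. Both proofs also need the convergence rate of the pilot estimate. For this they invoke Theorem 5.7 of Van der Vaart (2000), which gives consistency only. Other analyses of estimators computed from synthetic data assume bounded Hessians (Han and Liu, 2016) or compactly supported data (Tran et al., 2026).

In this paper, we avoid analyzing the loss under the fitted models. We shuffle the pilot, cut it in two, and show that an event that is rare for a real sample is rare for each half. The properties we need are preserved by averaging, so the whole pilot has them. No uniform law of large numbers, matrix inequality or intermediate estimator is required.

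The ingredients are classical. Transferring rare events is Le Cam's idea of contiguity (Van der Vaart, 2000, Chapter 6), which is familiar in the theory of the parametric bootstrap (Beran, 1997). Our divergence bound for sampling without replacement is a crude form of that of Stam (1978), proved by his method; see also Johnson et al. (2024). Axelrod et al. (2022) use shuffling to make synthetic data resemble real data. The Taylor argument is the usual one (Van der Vaart, 2000, Chapter 5), and the cancellation used for the PCESE appears as a heuristic in Jordan et al. (2019, Section 2). Our contribution is to combine these into a proof for the stratified synthetic pilot.

Section 2 recalls the estimators and Section 3 states the theorem. Section 4 contains the counterexamples, and Section 5 concludes. The proof is in Appendices A and B.1–B.3.

## 2. The estimators

### 2.1. Problem setup

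Let $Z_i=(Y_i,X_i)$, $i=1,\dots,N$, be independent with law $P$, under which $Y$ has conditional density $p(Y|X;\theta^*)$, $\theta^*\in\Theta\subset\mathbb R^d$. Put
$$l(Z;\theta)=-\log p(Y|X;\theta),\qquad L(\theta)=\frac1N\sum_{i=1}^N l(Z_i;\theta).$$

The data are stored on a fixed number $K$ of workers. Worker $k$ holds $n_k$ observations, possibly with further covariates $W_k$. Its model $P_{k,\beta}$, $\beta\in\mathbb B_k$, has density $p_k(Y|X,W_k;\beta)f_k(X,W_k)$, with $f_k$ known and true parameter $\beta_k^*$. Let $L_{0k}$ be the worker's average of the local loss $-\log p_k$, and let $\hat\beta_k$ minimize it.

We formalize the mixture model (2) of Liu et al. (2026) by taking the observations, together with their worker labels, to be i.i.d. The label may depend on the observation in any way. Thus $P$ is the mixture of the $Z$-marginals of the $P_{k,\beta_k^*}$, weighted by the label probabilities $\pi_k$.

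### 2.2. The PCEE and PCESE

Given the data, the Master draws $\tilde n_k$ observations from the $Z$-marginal $\hat P_k$ of $P_{k,\hat\beta_k}$, all independently. Here $\tilde n_k$ is $n_0n_k/N$, rounded so that $\sum_k\tilde n_k=n_0$. Let $L_{\mathcal M}$ be the average of $l$ over this pilot sample, and let $\hat\theta_{KL}$ minimize $L_{\mathcal M}$ on $\Theta$. The two estimators are
$$\hat\theta_{PCEE}=\hat\theta_{KL}-\nabla^2L(\hat\theta_{KL})^{-1}\nabla L(\hat\theta_{KL}),\qquad \hat\theta_{PCESE}=\arg\min_{\theta\in\Theta}\widetilde L(\theta),$$
where
$$\widetilde L(\theta)=L_{\mathcal M}(\theta)+\langle b,\theta\rangle,\qquad b=\nabla L(\hat\theta_{KL})-\nabla L_{\mathcal M}(\hat\theta_{KL}).$$
The derivatives of $L$ are averages of the workers' derivatives with weights $n_k/N$. As in the original paper, minimizers are taken to exist, and they and the infima below are taken to be measurable.

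## 3. Theoretical results

We write $\|\cdot\|$ for the Euclidean and operator norms, $D(\cdot\|\cdot)$ for the KL divergence, and $B_\rho\subset\Theta$ for a closed ball of radius $\rho>0$ about $\theta^*$. Limits are taken as $N\to\infty$.

**Assumption 1.** The sets $\Theta$ and $\mathbb B_k$ are compact and convex, with $\theta^*$ and $\beta_k^*$ in their interiors.

**Assumption 2.** The matrix $I=\mathbb E\nabla^2l(Z;\theta^*)$ is positive definite.

**Assumption 3.** Both $\nabla l(Z;\theta^*)$ and $\nabla^2l(Z;\theta^*)$ have finite second moments. For some $M$ with $\mathbb EM(Z)<\infty$,
$$\|\nabla^2l(z;\theta)-\nabla^2l(z;\theta')\|\le M(z)\|\theta-\theta'\|,\qquad \theta,\theta'\in B_\rho.$$

**Assumption 4.** For each $\delta>0$ there is $\varepsilon>0$ such that
$$\mathbb P\Big\{\inf_{\|\theta-\theta^*\|\ge\delta}\big(L(\theta)-L(\theta^*)\big)\ge\varepsilon\Big\}\to1,$$
and likewise for each $L_{0k}$ at $\beta_k^*$.

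**Assumption 5.** Every $n_k$ tends to infinity; equivalently, every $\pi_k$ is positive.

**Assumption 6.** (a) $n_0\to\infty$ and $n_0=O(N)$. (b) Each local loss satisfies Assumptions 2 and 3 at $\beta_k^*$, and $D(P_{k,\beta}\|P_{k,\beta_k^*})=O(\|\beta-\beta_k^*\|^2)$ as $\beta\to\beta_k^*$.

Assumptions 1–5 are those of Liu et al. (2026), with weaker moment conditions. Assumption 6 is not in their list, and Section 4 shows that their statement is false without it. Part (a) is the regime of all their experiments.

Part (b) replaces two facts that their Appendix B.3 uses but that do not follow from Assumptions 1–5. One is the root-$n_k$ consistency of $\hat\beta_k$, which we derive. The other is the bound $|p_k(\cdot;\beta)-p_k(\cdot;\beta_k^*)|\le c_k\|\beta-\beta_k^*\|$. This implies our divergence condition whenever $c_k/p_k(\cdot;\beta_k^*)$ has a finite second moment, where $c_k$ may depend on the observation.

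The divergence condition is also easy to check directly. In a canonical generalized linear model with covariates $V$ and cumulant function $\Lambda$, Taylor's formula gives, for $\|\beta-\beta_k^*\|\le1$,
$$D(P_{k,\beta}\|P_{k,\beta_k^*})\le\tfrac12\|\beta-\beta_k^*\|^2\,\mathbb E\Big[\|V\|^2\sup_{\|\beta'-\beta_k^*\|\le1}\Lambda''(V^\top\beta')\Big].$$
The expectation is finite for logistic and Poisson regression with Gaussian covariates. Appendix B.4 shows that differentiability in quadratic mean can be assumed instead.

**Theorem 1.** *Under Assumptions 1–6, both $\hat\theta=\hat\theta_{PCEE}$ and $\hat\theta=\hat\theta_{PCESE}$ satisfy*
$$\hat\theta-\theta^*=-I^{-1}\frac1N\sum_{i=1}^N\nabla l(Z_i;\theta^*)+O_P(n_0^{-1}).\tag{1}$$
*If also $n_0/\sqrt N\to\infty$, then $\sqrt N(\hat\theta-\theta^*)\to\mathcal N(0,\Sigma)$ in distribution, where*
$$\Sigma=I^{-1}\,\mathbb E[\nabla l(Z;\theta^*)\nabla l(Z;\theta^*)^\top]\,I^{-1}.$$

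Put $w_k=\tilde n_k/n_0$ and $\hat P=\sum_kw_k\hat P_k$. The allocation and the local models enter the proof only through the bound
$$D(\hat P\|P)=O_P(n_0^{-1}),\tag{2}$$
which we derive in Appendix B.3. Hence, under Assumption 6(a) and the global parts of Assumptions 1–4, the theorem holds for every allocation rule and all fitted laws $\hat P_k$ that satisfy (2). These may involve sorted allocations, estimated covariate densities or nonparametric fits.

## 4. Counterexamples

Take $K=1$, no covariate $X$, and the model $Y\sim\mathrm{Poi}(e^\theta)$ with $\Theta=[-1,1]$ and $\theta^*=0$. The global assumptions hold, with moments of all orders. The linear term in (1) is $u=\bar Y-1$. Writing $t=\hat\theta_{KL}$, the number $e^t$ is the pilot mean truncated to $[e^{-1},e]$, and
$$\hat\theta_{PCEE}=t-1+(1+u)e^{-t}.\tag{3}$$

### 4.1. Effects of a large pilot sample

Let the local model equal the global one, and let $n_0/N\to\infty$. Only Assumption 6(a) fails. Now $t=u+o_P(N^{-1/2})$, so (3) gives
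$$\hat\theta_{PCEE}-u=t^2/2-ut+o_P(N^{-1})=-u^2/2+o_P(N^{-1}).$$
Since $Nu^2\to\chi_1^2$ in distribution, this is not $O_P(n_0^{-1})$.

### 4.2. Effects of an irregular local model

Let $W$ be a fair random sign independent of $Y$, and fix $s\in\{2,4\}$. For $\beta=(\theta,\gamma)\in[-1,1]\times[-\frac13,\frac13]$, let
$$p_1(y|W;\beta)=(1-\gamma^s)\,\mathrm{Poi}(y;e^{\theta+\gamma W})+\gamma^s\mathbf 1\{y=j\},\qquad j=\lceil\gamma^{-2s}\rceil.$$
At the true value $\gamma=0$ the last term is absent, and this is the global model. With $\eta_i=\theta+\gamma W_i$,
$$L_{01}(\beta)-L_{01}(0)=\frac1N\sum_i(e^{\eta_i}-1-Y_i\eta_i)-\log(1-\gamma^s)-R(\beta),\tag{4}$$
where $R\ge0$ comes from the observations equal to $j$.

Since $j\ge81$ and $\mathrm{Poi}(j;e^{\eta_i})\ge e^{-4}(4j)^{-j}$, each such observation adds at most $j^2\le\gamma^{2s}Y_i^3$ to $NR$. As $\mathbb EY^3=5$, with probability tending to one $R\le6\gamma^{2s}\le\gamma^s$ for all $\beta$. Then (4) is at least its first term, which converges uniformly to $e^\theta\cosh\gamma-1-\theta$. This limit is positive off the origin, so Assumptions 1–5 hold.

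Put $v=N^{-1}\sum_iW_i(Y_i-1)$, and let $c=3$ if $s=2$ and $c=1$ if $s=4$. Uniformly on shrinking neighborhoods of the origin, (4) equals
$$-u\theta-v\gamma+(\theta^2+c\gamma^2)/2+o_P(\|\beta\|^2).$$
Comparing its value at $\hat\beta$ with those at $0$ and at $(u,v/c)$ gives $\hat\beta=(u,v/c)+o_P(N^{-1/2})$.

Take $n_0=N^{s/2}$. The event $1\le n_0\hat\gamma^s\le2$ then has positive limiting probability. On this event, with conditional probability at least $1-e^{-1}$, the pilot contains the value $j\ge n_0^2/4$. For large $N$ this forces $t=1$, and (3) gives $\hat\theta_{PCEE}=e^{-1}+o_P(1)$. The PCEE is therefore inconsistent.

For $s=2$ we have $n_0=N$, so only Assumption 6(b) fails. Here $\hat\beta$ is root-$N$ consistent and $|p_1(\cdot;\beta)-p_1(\cdot;0)|\le C\|\beta\|$, so even the two facts used in the original proof do not suffice.

For $s=4$ the model is within squared Hellinger distance $2\gamma^4$ of Poisson regression, and is therefore differentiable in quadratic mean. Under that form of regularity, the normal limit also needs some upper bound on $n_0$.

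## 5. Conclusion

The efficiency of the PCEE and PCESE follows from one divergence inequality and one Taylor formula. The finite-sample probability bound in Theorem 2 of Liu et al. (2026), an intermediate step in their argument, is neither needed nor claimed here. As in their proof, $K$ is fixed. A growing number of workers would require a replacement for Lemma 1 below.

## Appendix A. Proof of main results

Put $a=n_0^{-1/2}$. Call a sequence of random functions $F$ on $\Theta$, twice continuously differentiable on $B_\rho$, *regular* if

- (R1) $\nabla F(\theta^*)=O_P(a)$;
- (R2) $\sup_{\theta\in B_\rho}\|\nabla^2F(\theta)-I\|/(a+\|\theta-\theta^*\|)=O_P(1)$;
- (R3) the condition on $L$ in Assumption 4 holds for $F$.

Integrating (R2) along a segment gives, for any random $h=o_P(1)$,
$$\nabla F(\theta^*+h)=\nabla F(\theta^*)+Ih+O_P\big((a+\|h\|)\|h\|\big).\tag{5}$$

**Lemma 1.** *Put the pilot in uniformly random order. Let $Q$ be the law, given the data, of its entries in $r\le\lceil n_0/2\rceil$ fixed positions. If $t>0$ and $P^r(A)\le e^{-t}$, then*
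$$Q(A)\le\big(K+n_0D(\hat P\|P)\big)/t.$$

**Lemma 2.** *Any minimizer $\theta_F$ of a regular $F$ satisfies*
$$\theta_F-\theta^*=-I^{-1}\nabla F(\theta^*)+O_P(a^2)=O_P(a).$$

**Lemma 3.** *Under Assumptions 1–6, $\mathbb E\nabla l(Z;\theta^*)=0$, and $L$ and $L_{\mathcal M}$ are regular.*

### A.1. Proof of Theorem 1

Let $g=\nabla L(\theta^*)$ and $h=\hat\theta_{KL}-\theta^*$. Both are $O_P(a)$ by Lemmas 2 and 3. By (R2) and (5) for $L$,
$$\hat\theta_{PCEE}-\theta^*=h-\big(I+O_P(a)\big)^{-1}\big(g+Ih+O_P(a^2)\big)=-I^{-1}g+O_P(a^2).$$

Subtracting (5) for $L_{\mathcal M}$ from (5) for $L$ gives $b=g-\nabla L_{\mathcal M}(\theta^*)+O_P(a^2)$. Hence $b=O_P(a)$ and $\nabla\widetilde L(\theta^*)=g+O_P(a^2)$. Since $\Theta$ is bounded, adding a linear function with slope $O_P(a)$ preserves (R1)–(R3). So $\widetilde L$ is regular, and Lemma 2 gives (1) for the PCESE.

If $n_0/\sqrt N\to\infty$, the remainder in (1) is $o_P(N^{-1/2})$. The central limit theorem for $g$ completes the proof. ∎

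## Appendix B. Proof of the auxiliary lemmas

We use three elementary properties of the divergence (Polyanskiy and Wu, 2025):

- *Chain rule:* the divergence between joint laws is the sum of the expected divergences between their successive conditional laws.
- *Data processing:* applying the same map or Markov kernel to both laws does not increase the divergence.
- *Chi-square bound:* $D(v\|w)\le\sum_k(v_k-w_k)^2/w_k$, and likewise for densities, because $\log x\le x-1$.

### B.1. Proof of Lemma 1

Condition on the data. We may assume $D(\hat P\|P)<\infty$ and discard workers with $w_k=0$.

The worker labels of the $r$ entries are drawn without replacement. After $i<r$ draws, the conditional law of the next label is the vector $v$ of proportions among the unused labels. Unconditionally, the unused labels form a simple random sample of size $n_0-i\ge r$. Thus $\mathbb Ev_k=w_k$ and $\operatorname{Var}v_k\le w_k(1-w_k)/r$, which gives $\mathbb ED(v\|w)\le(K-1)/r$. By the chain rule, the law of the $r$ labels has divergence at most $K-1$ from $w^r$.

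Replacing each label $k$ by an independent draw from $\hat P_k$ turns these two laws into $Q$ and $\hat P^r$. So $D(Q\|\hat P^r)\le K-1$. Every coordinate of $Q$ has law $\hat P$, and therefore
$$D(Q\|P^r)=D(Q\|\hat P^r)+rD(\hat P\|P)\le K-1+n_0D(\hat P\|P).$$
Finally, apply data processing to the indicator of $A$. Binary entropy is at most $\log2<1$, so $D(Q\|P^r)\ge tQ(A)-1$. ∎

### B.2. Proof of Lemma 2

By (R3), $h=\theta_F-\theta^*=o_P(1)$. Hence, with probability tending to one, $\theta_F$ is interior to $B_\rho$ and $\nabla F(\theta_F)=0$. Now (5) and (R1) give $\|h\|\le O_P(a)+o_P(1)\|h\|$, so $h=O_P(a)$. The remainder in (5) is then $O_P(a^2)$. ∎

### B.3. Proof of Lemma 3

*Real samples.* By Jensen's inequality, $\theta^*$ minimizes $\mathbb E[l(Z;\theta)-l(Z;\theta^*)]$. Assumption 3 gives an integrable bound for $\nabla l$ on $B_\rho$, so differentiation yields $\mathbb E\nabla l(Z;\theta^*)=0$.

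Let $F$ be the average loss over $r$ independent draws from $P$, where $n_0=O(r)$. By Chebyshev's inequality, $\nabla F(\theta^*)$ and $\nabla^2F(\theta^*)-I$ are $O_P(a)$. The sample mean of $M$ is $O_P(1)$, so (R1) and (R2) hold. Assumption 4 is (R3). Thus $F$ is regular, and in particular so is $L$.

*The bound (2).* Given the labels, the same argument applies to $L_{0k}$ at $\beta_k^*$, because $n_k/N\to\pi_k>0$. Lemma 2 gives $\hat\beta_k-\beta_k^*=O_P(a)$. Also $w_k-\pi_k=O_P(a)$, since $n_k$ is binomial. By data processing, the chain rule and Assumption 6(b),
$$D(\hat P\|P)\le D(w\|\pi)+\sum_kw_kD(P_{k,\hat\beta_k}\|P_{k,\beta_k^*})=O_P(a^2).$$

*The pilot.* Cut the shuffled pilot into parts of sizes $\lfloor n_0/2\rfloor$ and $\lceil n_0/2\rceil$. Let $S$ be either part and $r$ its size. Given $\eta>0$, use (2) to choose $c>0$ with $\mathbb P\{K+n_0D(\hat P\|P)>c\}\le\eta$ for large $N$. By Lemma 1, for every nonrandom set $A$,
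$$P^r(A)\le e^{-c/\eta}\quad\Longrightarrow\quad\mathbb P(S\in A)\le2\eta.$$

Take for $A$, in turn, the set of samples whose average loss $F$ has $\|\nabla F(\theta^*)\|>Ca$, has supremum in (R2) greater than $C$, or has infimum in (R3) less than $\varepsilon$. By the case of real samples, each set has $P^r(A)\le e^{-c/\eta}$ once $C$ and $N$ are large. Hence the average loss over $S$ is regular.

Conditions (R1)–(R3) are preserved under convex combinations of two functions, whatever their dependence. So $L_{\mathcal M}$ is regular. ∎

### B.4. An alternative to Assumption 6(b)

This subsection is not needed for Theorem 1. It shows that the conclusion also holds if Assumption 6(b) is replaced by root-$N$ consistency of each $\hat\beta_k$ and differentiability in quadratic mean. For the joint densities $p$ and $q$ at $\beta_k^*$ and $\beta_k^*+h$, the latter means that
$$\Delta:=\sqrt q-\sqrt p=\tfrac12h^\top\psi\sqrt p+o(\|h\|)\ \text{ in }L^2,\qquad\int\|\psi\|^2p<\infty.$$

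On $E=\{q>4p\}$ we have $p\le\Delta^2$ and $q\le4\Delta^2$. Hence $\int_Ep\to0$, and then $\int_Eq\le4\int_E\Delta^2=o(\|h\|^2)$. Off $E$ we have $(q-p)^2\le9p\Delta^2$, so $\int_{E^c}q^2/p\le1+9\int\Delta^2$. By the chi-square bound, $q$ conditioned on $E^c$ has divergence $O(\|h\|^2)$ from $p$.

Take $h=\hat\beta_k-\beta_k^*$ for each worker. The conditioned laws satisfy (2). Since $n_0\int_Eq=o_P(1)$, a pilot drawn from them can be coupled to equal the actual pilot with probability tending to one. The conclusion of Theorem 1 follows. ∎
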